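# A Parallel Approximation Scheme for Generalized Minimum Cost Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a parallel approximation scheme for the generalized minimum cost circulation problem with arbitrary rational gains, costs and capacities. On an input of length $N$, it finds a feasible circulation within a factor $1-\epsilon$ of optimal in deterministic time $\log^{O(1)}N\cdot\log(2/\epsilon)$, using $N^{O(\log N)}$ processors. For inverse polynomial $\epsilon$, the problem is NC-equivalent to two decision problems taken together: bipartite matching, and feasibility of linear systems with two variables per inequality.

The method applies to every linear program with at most two nonzeros per column and a strictly feasible dual. Given feasible primal and dual solutions, it multiplies their duality gap by at most $\epsilon$ in the same parallel time, using randomization and only polynomially many processors.

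## 1 Introduction

In a *generalized network*, each arc $e$ multiplies the flow that crosses it by a gain factor $\gamma(e)>0$. The *generalized minimum cost circulation problem* asks for a cheapest flow that obeys the capacities and is conserved at every node. Its dual is a linear program with two variables per inequality (2VPI).

Wayne [28] gave the first polynomial combinatorial algorithm for the problem by reducing optimization to 2VPI feasibility. His approximation scheme cancels a sequence of circuits, each of which captures about a $1/m$ fraction of the remaining profit, where $m$ is the number of arcs. Later work gave faster interior point methods [7, 14, 16] and a strongly polynomial algorithm [6]. A strongly polynomial algorithm for general linear programming has also been announced; see [5]. The bounds for all of these methods involve polynomially many consecutive iterations.

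Feasibility does not need so many iterations. Lueker, Megiddo and Ramachandran [19] decide it in polylogarithmic time with quasi-polynomially many processors. They also optimize objectives with two nonzero coefficients. For arbitrary objectives, exact optimization is P-complete, since it includes maximum flow [10, 17]. For general linear programs, even approximation is P-complete [25]. This leaves the question of whether Wayne's approximation problem is inherently sequential.

We show that it is not. Consider a linear program with at most two nonzeros per column and a strictly feasible dual. The difficulty of improving a solution depends on what is given at the start.

1. *A primal and a dual solution.* Their gap can be multiplied by at most $\epsilon$ in randomized time $\log^{O(1)}N\cdot\log(2/\epsilon)$, with polynomially many processors (Theorem 6). Randomness is used only to solve bipartite matching problems.
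2. *A primal solution only.* Three parallel rounds of 2VPI feasibility tests replace the missing dual solution (Theorem 7). Starting from the zero flow, this gives the approximation scheme. Conversely, any such scheme decides both 2VPI feasibility and bipartite matching (Theorem 9).
3. *A dual solution only.* Even halving its distance from the optimal value is P-hard (Proposition 10).

The outputs are exactly feasible, and the running times are polylogarithmic in the number of input bits. The gains may be exponentially large, exponentially small, or exponentially close to one.

For networks without gains, randomized parallel algorithms are given in [15, 24, 26]. Luby and Nisan [18] approximate linear programs with nonnegative coefficients in parallel, in time polynomial in $1/\epsilon$. For generalized minimum cost flow, the best parallel bounds that we found in the literature come from interior point methods, whose iteration counts are about the square root of the size of the network [7, 16].

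Our algorithm follows the central path, but it halves the path parameter in a single step. Each step minimizes a sum of convex functions of two-variable linear forms, using two rounds of minimum cuts with small integer capacities. The obstacle is that the forms can have widely different scales, so no grid of polynomial size represents their solution. We rescale the nodes so that each form is an ordinary potential difference plus a bounded term. We then show that the fine structure of a tightly coupled set of nodes can be computed in advance, as a function of one real parameter.

Several ingredients come from earlier work. Estimating the central path by coordinatewise maxima is due to Allamigeon et al. [1]. Our rescaling is related to that of Daitch and Spielman [7], and the separation of scales recalls Vavasis and Ye [27]. The use of minimum cuts on a grid goes back to Hochbaum and Naor [12] and Ishikawa [13]. Section 5 adapts the elimination scheme of [19, 22].

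Our processor bounds are large and depend on the bit length. We claim no improvement in sequential running time.

## 2 Preliminaries

A generalized network has rational capacities $u\ge0$, costs $c$ and gains $\gamma>0$. Loops and parallel arcs are allowed. A *feasible circulation* $g$ satisfies $0\le g\le u$ and, at each node $v$,
$$\sum_{e\text{ leaving }v}g(e)=\sum_{e\text{ entering }v}\gamma(e)g(e).$$
The minimum cost OPT is at most zero. We call $g$ *$\epsilon$-optimal* if $c(g)\le(1-\epsilon)\mathrm{OPT}$. Throughout, $0<\epsilon<1$, and $N$ is the binary length of the input, including $\epsilon$.

### 2.1 Standard Form

We work with the programs
$$\min\{c\cdot x: Ax=b,\ x\ge0\},\tag{P}$$
$$\max\{b\cdot y: s(y):=c-A^{\mathsf T}y\ge0\},\tag{D}$$
where $A$ has $n$ rows, $m$ columns, and at most two nonzeros in each column. The signs are arbitrary. For feasible $x$ and $y$,
$$x\cdot s(y)=(c\cdot x-\mathrm{OPT})+(\mathrm{OPT}-b\cdot y).\tag{1}$$
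The left side is the *gap* of the pair. The two terms on the right are $\operatorname{gap}(x)$ and $\operatorname{gap}(y)$.

We always assume that (D) is *strictly feasible*, meaning that $s(y)>0$ for some $y$. This holds whenever the feasible region of (P) is nonempty and bounded.

To put a circulation problem in this form, add a slack variable and an equation $g(e)+\bar g(e)=u(e)$ for each arc. Replace $g(e)$ by $u(e)-\bar g(e)$ in the conservation equation at the tail of $e$. Each variable now occurs in two equations, and the feasible region is bounded.

A linear form is *monotone* if it equals $\alpha y_u-\beta y_v$ with $\alpha,\beta\ge0$. The following *doubling* construction [11] removes other sign patterns. Introduce variables $y^+$ and $y^-$. Replace $\ell=py_u+qy_v$ by the two monotone forms
$$\ell'=|p|\,y_u^{\operatorname{sgn}p}-|q|\,y_v^{-\operatorname{sgn}q},\qquad
\ell''=|q|\,y_v^{\operatorname{sgn}q}-|p|\,y_u^{-\operatorname{sgn}p}.$$
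Both equal $\ell(y)$ at $(y^+,y^-)=(y,-y)$. At every point their average is $\ell((y^+-y^-)/2)$.

### 2.2 The Central Path

Suppose that (P) also has a strictly positive solution. For each $\mu>0$ there are unique feasible vectors $x(\mu)$ and $s(\mu)$ with $x_i(\mu)s_i(\mu)=\mu$ for all $i$. Their gap is $m\mu$. A positive vector $\rho$ is a *$K$-estimate* of $s(\mu)$ if $\rho_i/K\le s_i(\mu)\le K\rho_i$ for all $i$.

### 2.3 Parallel Subroutines

We count bit operations and use three known facts.

- Rational arithmetic, sorting, approximating logarithms, and rational linear algebra, including least squares, are in NC. See [2, 20] for the linear algebra.
- The minimum cut value for integer capacities written in unary is NC-reducible to deciding bipartite perfect matching [3, 15]. The minimum cut with smallest source side is found by testing, for each node, whether forcing it to the sink side raises the value. Bipartite matching is in randomized NC [15, 21]. It can also be decided deterministically in polylogarithmic time with $N^{O(\log N)}$ processors [8].
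- 2VPI feasibility can be decided deterministically in polylogarithmic time with $N^{O(\log N)}$ processors [19].

We call a computation *fast* if it is in NC given an oracle for bipartite matching. The parameters $K$, $H$ and $1/\eta$ below are regarded as written in unary.

## 3 Gap Reduction Algorithm

The algorithm uses two subroutines. The first estimates the range of a linear form over a 2VPI system with a known solution. It is proved in § 5.

**Proposition 1.** *Suppose that $y=0$ satisfies a 2VPI system in $n$ variables. Let $\sigma\in[0,\infty]$ be the supremum of a given two-variable linear form over the system. In NC we can compute $\tilde\sigma$ with $\sigma\le\tilde\sigma\le (n+1)^{O(1)}\sigma$.*

The second subroutine is the main one, and is proved in § 6. Call a function $f:\mathbb R\to\mathbb R$ *$K$-regular* if
$$f(0)=0,\qquad |f'(0)|\le K,\qquad 1/K\le f''\le K.$$
We assume that our functions can be evaluated in NC, to any inverse polynomial error, at polynomially bounded arguments.

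**Proposition 2.** *Let $\ell_1,\dots,\ell_m$ be arbitrary rational linear forms with at most two variables each, and let $f_1,\dots,f_m$ be $K$-regular. A fast computation minimizes $F(y)=\sum_e f_e(\ell_e(y))$ to within additive error $\eta$.*

For a feasible $x^0$ and a number $\Gamma\ge0$, define the 2VPI system
$$Q(\Gamma)=\{y:\ s_i(y)\ge0\ \text{ and }\ x^0_is_i(y)\le\Gamma\ \text{ for all }i\}.$$
It is essentially the system that Wayne uses to test the minimum ratio of a circuit. Let $\sigma_i$ be the supremum of $s_i(y)$ over $Q(\Gamma)$. The algorithm appears in Figure 1.

```
Input: feasible x⁰, a number Γ > 0 with gap(x⁰) ≤ Γ/2, a target gap
  Delete the columns with σ_i = ∞
  μ ← Γ/(2m);  ρ ← estimates of the σ_i for the remaining program
  repeat
    Use ρ to compute a pair (x, y) near the central path at μ
    ρ ← s(y), rounded to powers of two;  μ ← μ/2
  until x·s(y) is at most the target
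```
**Figure 1:** Gap Reduction Algorithm

The first lemma justifies the initialization.

**Lemma 3.** *Suppose that $\Gamma>0$ and $\operatorname{gap}(x^0)\le\Gamma/2$. Then $\sigma_i=\infty$ if and only if $x_i=0$ in every feasible solution. If there is no such index, then for $\mu=\Gamma/(2m)$,*
$$s_i(\mu)\le\sigma_i\le3m^2s_i(\mu)\quad\text{for all }i.$$

*Proof.* By (1), every optimal dual solution lies in $Q(\Gamma)$, and every $y\in Q(\Gamma)$ has $\operatorname{gap}(y)\le m\Gamma$. Hence every feasible $x$ and every $y\in Q(\Gamma)$ satisfy
$$x_is_i(y)\le \operatorname{gap}(x)+m\Gamma.\tag{2}$$
So $\sigma_i$ is finite if some feasible $x$ has $x_i>0$.

If there is no such $x$, duality gives $z$ with $A^{\mathsf T}z\ge e_i$ and $b\cdot z=0$. Then $A^{\mathsf T}z$ vanishes on the support of $x^0$. Moving in direction $-z$ stays in $Q(\Gamma)$ and increases $s_i$ without bound.

For the last claim, (1) gives $x^0\cdot s(\mu)\le\Gamma/2+m\mu=\Gamma$. Thus the dual central point lies in $Q(\Gamma)$. Taking $x=x(\mu)$ in (2) gives $x_i(\mu)\sigma_i\le m\mu+2m^2\mu\le3m^2\mu$. $\square$

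The next lemma recovers a central point from a crude estimate of its slacks.

**Lemma 4.** *Given $\mu$ and a $K$-estimate $\rho$ of $s(\mu)$, a fast computation finds feasible $x$ and $y$ such that, for all $i$,*
$$|s_i(y)/s_i(\mu)-1|\le\frac1{2m},\qquad \frac\mu2\le x_is_i(y)\le\frac{3\mu}2.$$

*Proof.* We may assume $K\ge m+1$. Let $\hat y$ minimize $\sum_i(s_i(y)/\rho_i)^2$. Let $\hat x$ minimize $\sum_i(\rho_ix_i/\mu)^2$ subject to $Ax=b$. No sign constraints are imposed. Put $a_i=s_i(\hat y)/\rho_i$ and $q_i=\rho_i\hat x_i/\mu$. Comparison with the central point shows that $|a_i|,|q_i|\le\sqrt mK$.

Let $\psi(t)=-\ln t$ on $[1/K,K]$, continued outside this interval by its quadratic Taylor polynomials at the endpoints. Define
$$\ell_i(z)=-(A^{\mathsf T}z)_i/\rho_i,\qquad f_i(t)=q_it+\psi(a_i+t)-\psi(a_i).$$
The functions $f_i$ are $K^{O(1)}$-regular, and $a_i+\ell_i(z)=s_i(\hat y+z)/\rho_i$.

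At a point with $s(\hat y+z)=s(\mu)$, the gradient of $\sum_if_i(\ell_i(z))$ is $A(x(\mu)-\hat x)/\mu=0$. This point is therefore a minimizer. Apply Proposition 2 with $\eta=1/(8m^2K^4)$, and set $y=\hat y+z$ for its output $z$. Since $f_i''\ge K^{-2}$, we have $|s_i(y)-s_i(\mu)|\le K\sqrt{2\eta}\,\rho_i$. The first claim follows.

Finally, let $x$ minimize $\sum_i(x_is_i(y)/\mu-1)^2$ subject to $Ax=b$. The value at $x(\mu)$ is at most $1/4$. This proves the second claim, and shows that $x>0$. $\square$

The output of one phase is an estimate for the next.

**Lemma 5.** *The vector $s(\mu)$ is a $3m$-estimate of $s(\mu/2)$.*

*Proof.* Differences of primal solutions are orthogonal to differences of dual slack vectors. Hence
$$x(\mu)\cdot s(\mu/2)+x(\mu/2)\cdot s(\mu)=3m\mu/2.$$
The terms on the left are $\mu\, s_i(\mu/2)/s_i(\mu)$ and $(\mu/2)\,s_i(\mu)/s_i(\mu/2)$. Each is positive, and so is at most $3m\mu/2$. $\square$

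**Theorem 6.** *Suppose that $A$ has at most two nonzeros per column and that (D) is strictly feasible. Given feasible $x^0$ and $y^0$, a sequence of $O(\log(2/\epsilon))$ fast computations finds feasible $x$ and $y$ with*
$$x\cdot s(y)\le\epsilon\; x^0\cdot s(y^0).$$
*In particular, this can be done with high probability in time $\log^{O(1)}N\cdot\log(2/\epsilon)$ on $N^{O(1)}$ processors.*

*Proof.* Let $G=x^0\cdot s(y^0)$, and assume $G>0$. Take $\Gamma=2G$. Then $y^0\in Q(\Gamma)$. After translating $y^0$ to the origin, $\sigma_i$ is $s_i(y^0)\ge0$ plus the supremum of a two-variable form. Proposition 1 therefore estimates all the $\sigma_i$, both before and after the deletions.

By Lemma 3, the deletions do not change (P), and they leave it strictly feasible. If no column remains, $x^0$ is optimal. Otherwise, Lemmas 3–5 show that every phase starts with an $N^{O(1)}$-estimate and ends with gap at most $3m\mu/2$. After $O(\log(2/\epsilon))$ phases, $\operatorname{gap}(x)\le\epsilon G/2$. Only $\mu$ and rounded estimates pass between phases, so all numbers have polynomial length.

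The resulting dual vector might violate the constraints of deleted columns. We therefore make a second run, starting from $x^\tau=x^0+\tau\mathbf 1$ with right-hand side $Ax^\tau$. Some optimal slack vector $s^*$ of the original program has $\|s^*\|_1\le2^{N^{O(1)}}$. We can thus choose $\tau>0$ of polynomial length with $\tau\|s^*\|_1\le\epsilon G/4$ and $\tau\|s(y^0)\|_1\le G$.

This run starts with gap at most $2G$ and deletes no columns. With target $\epsilon G/4$, it returns a feasible $y$ satisfying
$$x^0\cdot s(y)\le x^\tau\cdot s(y)\le x^\tau\cdot s^*+\epsilon G/4\le x^0\cdot s^*+\epsilon G/2.$$
By (1), $\operatorname{gap}(y)\le\epsilon G/2$ in the original program. $\square$

## 4 Starting from a Single Solution

The dual solution $y^0$ was used only for initialization. Feasibility tests can take its place.

**Theorem 7.** *Suppose that $A$ has at most two nonzeros per column and that (D) is strictly feasible. Given only a feasible $x^0$, we can find a feasible $x$ with $\operatorname{gap}(x)\le\epsilon\operatorname{gap}(x^0)$. The algorithm uses three rounds of $N^{O(1)}$ parallel 2VPI feasibility tests, and $O(\log(2m/\epsilon))$ fast computations.*

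*Proof.* By (1), $Q(\lambda)$ is nonempty if $\lambda\ge\operatorname{gap}(x^0)$, and empty if $m\lambda<\operatorname{gap}(x^0)$. A positive gap lies between $2^{-N^{O(1)}}$ and $2^{N^{O(1)}}$.

In the first round, test $\lambda=0$ and all powers of two in this range. If $Q(0)$ is nonempty, return $x^0$. Otherwise the least successful $\lambda$ satisfies
$$\lambda/2\le\operatorname{gap}(x^0)\le m\lambda.$$
Take $\Gamma=2m\lambda$, with target gap $\epsilon\lambda/2$.

Each finite $\sigma_i$ is the value of a linear program of polynomial length. Test $Q(\Gamma)$ together with $s_i(y)\ge2^j$, for every $i$ and every $|j|\le N^{O(1)}$. One such round identifies the infinite values. After the deletions, another round finds the remaining values to within a factor of two. Now run the algorithm of Figure 1. $\square$

The zero circulation has gap $|\mathrm{OPT}|$. Together with § 2.3, this gives the approximation scheme.

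**Corollary 8.** *An $\epsilon$-optimal generalized circulation can be computed deterministically in time $\log^{O(1)}N\cdot\log(2/\epsilon)$ on $N^{O(\log N)}$ processors. For $\epsilon\ge N^{-O(1)}$, it can therefore be computed in polylogarithmic space.*

Neither oracle can be avoided.

**Theorem 9.** *Consider the problem of computing an $\epsilon$-optimal circulation, with $1/\epsilon$ written in unary. It is in NC given oracles for bipartite matching and 2VPI feasibility. Conversely, both decision problems are NC-reducible to it.*

*Proof.* The first claim follows from Theorem 7.

For matching in a graph with $k$ nodes, use the usual circulation network with unit gains and cost $-1$ on the return arc. With $\epsilon=1/(2k)$, rounding up the profit gives the matching number.

For feasibility, first make the system monotone by doubling. Each inequality can then be written as $c(v,w)+y_v-\gamma(v,w)y_w\ge0$ with $\gamma(v,w)>0$. Bounds on a single variable correspond to loops with gain $2$ or $1/2$. Give each arc capacity one. By Farkas' lemma, the system is infeasible exactly when some circulation has negative cost [28, § 6.2]. This happens exactly when a $\tfrac12$-optimal circulation has negative cost. $\square$

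The primal and dual programs do not play symmetric roles.

**Proposition 10.** *Given only a feasible $y^0$, finding a feasible $y$ with $\operatorname{gap}(y)\le\operatorname{gap}(y^0)/2$ is P-hard, even when all gains are one and (P) has a bounded feasible region.*

*Proof.* Deciding whether a network with binary capacities has a flow of value $D$ is P-complete [17]. Give the return arc capacity $D$ and minimize its slack. All costs are nonnegative, so $y^0=0$ is feasible, with value zero. The required $y$ has positive value exactly when no flow of value $D$ exists. $\square$

## 5 Range Subroutine

We prove Proposition 1 by parallel Fourier–Motzkin elimination, as in [19, 22]. The known solution lets us discard most inequalities after each round.

**Lemma 11.** *Let $P\subseteq\mathbb R^2$ contain the origin and be defined by inequalities of bit length at most $L$. In NC we can select $O(L)$ of them that define a set $P'$ with $P\subseteq P'\subseteq2P$.*

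*Proof.* The homogeneous inequalities define a planar cone. At most four of them suffice to define it, and we keep those. Write each other inequality as $p\cdot y\le1$, and put $h(y)=\max(0,\max_pp\cdot y)$. It suffices to keep enough inequalities that the corresponding function $h'$ is at least $h/2$. By homogeneity, we need only check the four sides of the square $[-1,1]^2$.

On one side, $h$ is a convex piecewise linear function of one variable. Keep an inequality for each nonzero piece on which $h$ attains either its minimum over the side or a power of two. At breakpoints and endpoints, $h$ is zero or lies between $2^{-O(L)}$ and $2^{O(L)}$. So only $O(L)$ pieces are kept.

Take a point $t$ with $h(t)>0$ that lies on no kept piece. Move toward the minimum until the first point $t'$ at which $h$ is minimal or a power of two. Then $h(t')\ge h(t)/2$. The piece leaving $t'$ toward $t$ is kept, and it increases in that direction. Hence $h'(t)\ge h(t')$. $\square$

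*Proof of Proposition 1.* Add unused variables if necessary, so that $n\ge3$. For each pair of variables $a,b$, maintain a system $S_{ab}$. Initially it consists of the input inequalities that involve no other variable.

In one round, for every third variable $w$, eliminate $w$ from $S_{ab}\cup S_{aw}\cup S_{bw}$. Take the union of the results over all $w$, and prune it by Lemma 11. This is the new $S_{ab}$. Bit lengths grow by a constant factor per round, so $O(\log n)$ rounds can be done in NC.

All the inequalities produced are valid. Intersection and projection preserve inclusion and commute with scaling. After $k$ rounds, each polygon therefore lies within $2^k$ times the polygon obtained without pruning. It remains to show that $O(\log n)$ rounds without pruning determine $\sigma$.

Let the given form be $\ell(y_u,y_v)$, and suppose that $\sigma$ is finite. By duality, $\ell\le\sigma$ is a positive combination of input inequalities with linearly independent left sides. Form a graph on their variables together with $u$ and $v$. Join variables that share one of these inequalities, and add the edge $uv$.

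This graph is connected, since a component avoiding $u$ and $v$ would give a linear dependence. If it has $k$ nodes, it has at most $k+1$ edges. Consequently at least $k/2-1$ nodes have degree at most two. The graph also has no $K_4$ minor. Such a graph on at least four nodes has two nonadjacent nodes of degree at most two. So whenever $k\ge3$, some node other than $u,v$ has degree at most two.

Choose a maximal independent set of such nodes. Delete each of them, joining its neighbors if it has two. The graph stays connected and keeps the same bound on its edges. After $O(\log n)$ repetitions, only the edge $uv$ remains.

Initially the systems on the edges of the graph imply $\ell\le\sigma$. One round of elimination preserves this property for the next graph, because any solution of the new systems extends to the deleted nodes. At the end, $S_{uv}$ implies $\ell\le\sigma$. Maximizing $\ell$ over the pruned $S_{uv}$ gives $\tilde\sigma$. $\square$

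## 6 Convex Minimization Subroutine

We now prove Proposition 2. Variables are called nodes, and forms are called arcs. By increasing $K$, we may assume $K\ge\max(m,n,4)$.

A $K$-regular function satisfies $f(t)\ge t^2/(2K)-K|t|\ge-K^3/2$. It follows that $F$ attains its minimum, and that
$$F(y)\le1\quad\Longrightarrow\quad|\ell_e(y)|\le K^3\text{ for every }e.\tag{3}$$
Since $F(0)=0$, this applies to every point within one of the minimum. We also use the bound $|f'(t)|\le K+K|t|$.

### 6.1 Problems on a Single Scale

The following construction is standard [12, 13].

**Lemma 12.** *Consider a sum of at most $H$ terms in at most $H$ variables $W_i\in[-H,H]$. Suppose that each term is $H$-Lipschitz, and either depends on one variable or has the form $f(p(W_i)-q(W_j))$, with $f$ convex and $p,q$ nondecreasing. A fast computation minimizes the sum to within $1/H$.*

*Proof.* Restricting to a grid with $H^{O(1)}$ points per axis loses at most $1/(2H)$. Let $z_{i,k}\in\{0,1\}$ indicate that $W_i$ is at least the $k$th grid point.

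A one-variable term is affine in these indicators. A two-variable term is an affine function plus $\sum_{k,l}D_{kl}z_{i,k}z_{j,l}$, where the $D_{kl}$ are its mixed second differences. Convexity and monotonicity give $D_{kl}\le0$. Since $Dzz'=Dz+|D|\,z(1-z')$ for $D\le0$, the objective is a constant plus a directed cut function. Its capacities are nonnegative and at most $H^{O(1)}$. Arcs of sufficiently large polynomial capacity enforce $z_{i,k+1}\le z_{i,k}$.

Round the capacities to nonnegative multiples of a sufficiently small $H^{-O(1)}$. This loses at most another $1/(2H)$, and leaves a minimum cut problem with unary capacities. $\square$

### 6.2 Unit Gains

Next we allow arbitrarily many scales, but no gains. We call the coefficient $\kappa_e$ below the *stiffness* of arc $e$.

**Lemma 13.** *Proposition 2 holds when each form is $\kappa_e(\xi_u-\xi_v)$, with an arbitrary rational $\kappa_e>0$.*

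*Proof.* Let $\xi^*$ be a minimizer, and let $t^*$ be its vector of form values. Let $\Lambda\ge K^3$ be a parameter. We estimate each $t_e^*$ separately, in parallel.

Fix $e=(u,v)$. Contract the arcs of stiffness greater than $\Lambda\kappa_e$, and delete those of stiffness less than $\kappa_e/\Lambda$. After a uniform scaling of the variables, the remaining stiffnesses lie in $[1/\Lambda,\Lambda]$. By (3), this local problem has a minimizer whose coordinates are at most $nK^3\Lambda$ in absolute value. Lemma 12 solves it to within $1/\Lambda$. Let $\xi'$ be the solution, in the original units and extended to the original nodes. Put $t'_e=\kappa_e(\xi'_u-\xi'_v)$.

Let $\Theta=\xi^*-\xi'$ and $D=|t^*_e-t'_e|=\kappa_e|\Theta_u-\Theta_v|$. By (3), $D\le2K^3$. We show that $D$ is much smaller. We may assume $D>nK^3/\Lambda$.

Between $\Theta_u$ and $\Theta_v$ there is an open interval of length $2\theta=D/(n\kappa_e)$ that contains no value of $\Theta$. Let $S$ be the set of nodes above this interval. Across a contracted arc, $\xi'$ is constant and $\xi^*$ changes by at most $K^3/(\Lambda\kappa_e)<2\theta$. Hence no contracted arc crosses the cut $S$.

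Replace $\xi^*$ by $\xi^*-\theta\mathbf 1_S$ in the full problem. Replace $\xi'$ by $\xi'+\theta\mathbf 1_S$ in the local problem. Consider the sum of the two objectives.

- On each retained arc crossing $S$, the two arguments move toward each other by equal amounts, without passing each other. By convexity, their total cost does not increase.
- On $e$, the total cost decreases by at least $(\kappa_e\theta)^2/K=D^2/(4n^2K)$, since $f_e''\ge1/K$.
- On each deleted arc, the argument in the full problem moves by at most $K^3/\Lambda$. Together these arcs add at most $2mK^7/\Lambda$.

The sum cannot decrease by more than $1/\Lambda$. Thus $D\le K^{O(1)}/\sqrt\Lambda$.

Project the vector $(t'_e)$ orthogonally onto the subspace of attainable form values, and solve for corresponding node values. The projection does not increase the Euclidean distance to $t^*$. Taking $\Lambda$ to be a sufficiently large fixed power of $K/\eta$ gives error at most $\eta$. $\square$

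### 6.3 Arbitrary Gains

We first make all forms monotone by doubling, applying $f_e$ to both $\ell'_e$ and $\ell''_e$. By convexity, the new objective is at least $2F((y^+-y^-)/2)$, with equality when $y^-=-y^+$. So it suffices to treat monotone forms. By setting redundant variables to zero, we may also assume that the matrix $M$ of the forms has independent columns. We enlarge $K$ to cover the doubled dimensions.

**Lemma 14.** *In NC we can find a vector $r>0$ such that $|\ell_e(r)|\le n$ for every arc, and $|y_v|\le r_v\|My\|_2$ for every $y$ and every node $v$.*

*Proof.* Let $z^v=(M^{\mathsf T}M)^{-1}e_v$. Then $y_v=(Mz^v)\cdot(My)$ for all $y$. In particular, $z^v_v=\|Mz^v\|_2^2$. Put
$$r=\sum_v|z^v|\,/\,\|Mz^v\|_\infty,$$
where absolute values are coordinatewise. Then $r_v\ge\|Mz^v\|_2>0$, and the second claim follows from the Cauchy–Schwarz inequality. A monotone form satisfies $|\ell(|z|)|\le|\ell(z)|$, which gives the first claim. $\square$

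Change variables to $w_v=y_v/r_v$. The form $\alpha y_u-\beta y_v$ becomes
$$\ell_e=\kappa_e(w_u-w_v)+\delta_ew_v,\qquad \kappa_e=\alpha r_u,\qquad \delta_e=\ell_e(r).\tag{4}$$
For a one-variable form, take $u=v$ and $\kappa_e=0$. We have $|\delta_e|\le n$. By (3) and Lemma 14, the minimizer satisfies $|w^*_v|\le K^4$. Only the stiffnesses remain unbounded.

Let $\Lambda$ be an integer parameter. In the rest of this section, $O^*(\cdot)$ hides a factor $K^{O(1)}$ that does not depend on $\Lambda$. We will take $\Lambda$ to be about a sufficiently large fixed power of $K/\eta$.

Call an arc *stiff* if $\kappa_e\ge\Lambda^2$, and *rigid* if $\kappa_e\ge\Lambda^3$. The connected components of the stiff arcs are *clusters*, and those of the rigid arcs are *blocks*. Single nodes count as components. Each block lies in one cluster.

**Step 1.** We solve each cluster in isolation. For a cluster $C$ and a number $|W|\le K^4+1$, put
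$$F_C(W,\xi)=\sum_{e=(u,v)\text{ stiff in }C}f_e\big(\kappa_e(\xi_u-\xi_v)+\delta_eW\big),\qquad \Phi_C(W)=\min_\xi F_C(W,\xi).$$
For fixed $W$, this is a problem with unit gains. Up to additive constants, its functions are $K^{O(1)}$-regular. For all multiples $W$ of $1/\Lambda$ in the range, use Lemma 13 in parallel to find a solution $\xi^C(W)$ with error at most $1/\Lambda$. Extend $\xi^C$ by linear interpolation.

By (3), for every stiff arc the quantity
$$\kappa_e\big(\xi^C_u(W)-\xi^C_v(W)\big)\ \text{ has size }O^*(1)\text{ and slope }O^*(\Lambda)\text{ in }W.\tag{5}$$
The same size bound holds for exact minimizers, so $\Phi_C$ is $O^*(1)$-Lipschitz. Since $F_C$ is jointly convex, at every $W$ in the range we have
$$F_C(W,\xi^C(W))\le\Phi_C(W)+O^*(1/\Lambda).\tag{6}$$

**Step 2.** We represent each block by one variable. Choose a root $b$ in each block $B\subseteq C$. For $v\in B$, define
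$$o_v(W)=\xi^C_v(W)-\xi^C_b(W).$$
Applying (5) along a path of rigid arcs shows that $o_v$ has size $O^*(\Lambda^{-3})$ and slope $O^*(\Lambda^{-2})$. For large $\Lambda$, the function $W+o_v(W)$ is therefore increasing.

The *restricted problem* is to minimize $F$ over the points
$$w_v=W_B+o_v(W_B)\quad(v\in B),\qquad |W_B|\le K^4+1.$$
The offsets $o_v$ were computed without looking at the arcs that are not stiff. The next lemma shows that almost nothing is lost by fixing them.

**Lemma 15.** *The minimum of the restricted problem is at most $F(w^*)+O^*(1/\Lambda)$.*

*Proof.* By (3) and (4), $\kappa_e|w^*_u-w^*_v|=O^*(1)$ on every arc. So $w^*$ varies by $O^*(\Lambda^{-2})$ on each cluster and by $O^*(\Lambda^{-3})$ on each block.

Fix a cluster $C$. Let $\omega$ be the value of $w^*$ at one of its nodes. On $C$, put $\xi=\xi^C(\omega)$ and $\Theta=w^*-\xi$. For each block in $C$, take the smallest interval containing its values of $\Theta$. Let $U$ be the union of these intervals, and let $\varphi(a)$ be the length of $U\cap(-\infty,a]$. The function $\varphi$ is nondecreasing and 1-Lipschitz, and its values are $O^*(\Lambda^{-3})$. Define
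$$w'=w^*-\varphi(\Theta),\qquad \xi'=\xi+\varphi(\Theta).$$

Across any arc of $C$, the differences of $w'$ and $\xi'$ lie between those of $w^*$ and $\xi$, and have the same sum. Convexity gives
$$F_C(\omega,w')+F_C(\omega,\xi')\le F_C(\omega,w^*)+F_C(\omega,\xi).$$
Since $F_C(\omega,\xi')\ge\Phi_C(\omega)$, inequality (6) yields
$$F_C(\omega,w')\le F_C(\omega,w^*)+O^*(1/\Lambda).$$

Construct $w'$ in this way on every cluster. On a stiff arc, replacing $\delta_e\omega$ by $\delta_ew'_v$ or $\delta_ew^*_v$ changes the argument by $O^*(\Lambda^{-2})$. On any other arc, passing from $w^*$ to $w'$ changes the argument by $O^*(\Lambda^2\cdot\Lambda^{-3})$. All these arguments are $O^*(1)$, and the $f_e$ are $O^*(1)$-Lipschitz there. Therefore
$$F(w')\le F(w^*)+O^*(1/\Lambda).$$

It remains to move $w'$ into the restricted set. The function $\varphi$ has slope one on $U$, so $\Theta-\varphi(\Theta)$ is constant on each block. Hence $w'_v=w'_b+o_v(\omega)$ for $v$ in the block with root $b$.

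Set $W_B=w'_b$, so that $|W_B-\omega|=O^*(\Lambda^{-2})$. Replacing $o_v(\omega)$ by $o_v(W_B)$ moves each node by $O^*(\Lambda^{-4})$. This changes the argument of a nonrigid arc by $O^*(\Lambda^3\cdot\Lambda^{-4})$. By (5), it changes the argument of a rigid arc by $O^*(\Lambda\cdot\Lambda^{-2})$. The objective increases by only $O^*(1/\Lambda)$. $\square$

*Proof of Proposition 2.* We check that Lemma 12 applies to the restricted problem. An arc inside a block gives a term in one variable. An arc between blocks gives a convex function of the difference of two nondecreasing functions, since its form is monotone.

The arguments of all terms are bounded, and are Lipschitz, with constants $(K\Lambda)^{O(1)}$. For nonrigid arcs this follows from $\kappa_e<\Lambda^3$. For rigid arcs it follows from (5). Thus we may take $H=(K\Lambda)^{O(1)}$ with $H\ge\Lambda$.

By Lemma 15, the resulting error is $O^*(1/\Lambda)$, which is at most $\eta$ for our choice of $\Lambda$. Steps 1 and 2 each use one parallel round of minimum cuts. All other work is in NC. $\square$

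## 7 Flows with Supplies and Demands

When all costs are nonnegative, $y=0$ is dual feasible and no feasibility oracle is needed. This covers the maximum flow and nonnegative cost problems, for which Oldham [23] and Fleischer and Wayne [9] gave sequential approximation schemes. We allow any number of supplies and demands, and we approximate each one relative to its own size.

**Corollary 16.** *For generalized networks with finite capacities, the following can be computed with high probability in time $\log^{O(1)}N\cdot\log(2/\epsilon)$ on $N^{O(1)}$ processors.*

*(a) A feasible circulation whose flow on a given arc is at least $1-\epsilon$ times the maximum.*

*(b) Given nonnegative costs and a feasible vector $d$ of net supplies, a flow that obeys the capacities, costs no more than the cheapest flow for $d$, and has net supply $(1-\theta_v)d(v)$ at every node, where $0\le\theta_v\le\epsilon$.*

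*Proof.* In both parts we try all powers of two in a range $2^{\pm N^{O(1)}}$ in parallel.

For (a), cap the capacity of the given arc at a power of two $U$, and minimize its slack. The zero flow and $y=0$ have gap at most $U$. Theorem 6 reduces this to $\epsilon U/2$. If the maximum is positive, some $U$ lies between it and twice it. Return the best result.

For (b), introduce variables $0\le\theta_v\le1$ and minimize $c(g)+Z\sum_v\theta_v$, where $Z$ is a power of two. There are still at most two nonzeros per column. Start from $g=0$, $\theta=\mathbf 1$ and $y=0$, and reduce the gap to $\epsilon^2Z/4$.

Let $C^*$ be the minimum cost for $d$. If $C^*>0$, some $Z$ lies in $[2C^*/\epsilon,\,4C^*/\epsilon]$. That run has objective value at most $(1+\epsilon)C^*$, and so all $\theta_v\le\epsilon$. To cover $C^*=0$, make one more run with $Z=1$, using only the arcs of zero cost.

Among the results with all $\theta_v\le\epsilon$, take the cheapest flow and multiply it by $1-\epsilon$. Its cost is at most $C^*$, and each relative shortfall is at most $2\epsilon$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. $\square$

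## 8 An Open Problem

For costs of both signs, we do not obtain polylogarithmic time with polynomially many processors. By Theorem 9, a randomized scheme with these bounds exists for inverse polynomial $\epsilon$ if and only if 2VPI feasibility is in randomized NC. The parallel feasibility algorithm of Cohen and Megiddo [4] uses polynomially many processors, but nearly linear time.

It would also be useful to reduce the work in Theorem 6. Can the duality gap be halved in polylogarithmic time, given an oracle for ordinary flow problems whose total size is nearly linear in that of the network?

## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than simplex. In *FOCS*, 2022.

[2] A. Borodin, J. von zur Gathen, and J. Hopcroft. Fast parallel matrix and GCD computations. *Information and Control*, 52, 1982.

[3] A. K. Chandra, L. Stockmeyer, and U. Vishkin. Constant depth reducibility. *SIAM Journal on Computing*, 13, 1984.

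[4] E. Cohen and N. Megiddo. Improved algorithms for linear inequalities with two variables per inequality. *SIAM Journal on Computing*, 23, 1994.

[5] C. Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.

[6] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh. A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. In *STOC*, 2024.

[7] S. I. Daitch and D. A. Spielman. Faster approximate lossy generalized flow via interior point algorithms. In *STOC*, 2008.

[8] S. Fenner, R. Gurjar, and T. Thierauf. Bipartite perfect matching is in quasi-NC. In *STOC*, 2016.

[9] L. K. Fleischer and K. D. Wayne. Fast and simple approximation schemes for generalized flow. *Mathematical Programming*, 91, 2002.

[10] L. M. Goldschlager, R. A. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science*, 21, 1982.

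[11] D. S. Hochbaum, N. Megiddo, J. Naor, and A. Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Mathematical Programming*, 62, 1993.

[12] D. S. Hochbaum and J. Naor. Simple and fast algorithms for linear and integer programs with two variables per inequality. *SIAM Journal on Computing*, 23, 1994.

[13] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25, 2003.

[14] S. Jiang, M. Kapralov, L. Li, and A. Sidford. Generalized flow in nearly-linear time on moderately dense graphs. arXiv:2510.17740, 2025.

[15] R. M. Karp, E. Upfal, and A. Wigderson. Constructing a perfect matching is in random NC. *Combinatorica*, 6, 1986.

[16] Y. T. Lee and A. Sidford. Path finding II: An $\tilde O(m\sqrt n)$ algorithm for the minimum cost flow problem. arXiv:1312.6713, 2013.

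[17] T. Lengauer and K. W. Wagner. The binary network flow problem is logspace complete for P. *Theoretical Computer Science*, 75, 1990.

[18] M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. In *STOC*, 1993.

[19] G. S. Lueker, N. Megiddo, and V. Ramachandran. Linear programming with two variables per inequality in poly-log time. *SIAM Journal on Computing*, 19, 1990.

[20] K. Mulmuley. A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. *Combinatorica*, 7, 1987.

[21] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

[22] C. G. Nelson. An $n^{\log n}$ algorithm for the two-variable-per-constraint linear programming satisfiability problem. Technical report, Stanford University, 1978.

[23] J. D. Oldham. Combinatorial approximation algorithms for generalized flow problems. In *SODA*, 1999.

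[24] J. B. Orlin and C. Stein. Parallel algorithms for the assignment and minimum-cost flow problems. *Operations Research Letters*, 14, 1993.

[25] M. Serna. Approximating linear programming is log-space complete for P. *Information Processing Letters*, 37, 1991.

[26] M. Serna and P. Spirakis. Tight RNC approximations to max flow. In *STACS*, 1991.

[27] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74, 1996.

[28] K. D. Wayne. A polynomial combinatorial algorithm for generalized minimum cost flow. *Mathematics of Operations Research*, 27, 2002.
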